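# Distributed Kernelized Bandits via Shared Means and Private Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents seeks the maximum of an average of unknown functions in a reproducing kernel Hilbert space (RKHS), and each agent can sample only its own function. The MA-IGP-UCB algorithm of Rai and Mou runs a consensus on both the posterior means and the posterior standard deviations. We ask whether the second consensus should be run at all, and find that relying on it can destroy learning. With three fully connected agents, MA-IGP-UCB can incur linear regret under every exploration schedule, so the regret bound stated for it is false. In contrast, suppose that any fixed positive fraction of each agent's exploration bonus comes from its own standard deviation. Then every agent has the regret bound of single-agent IGP-UCB, up to constants and logarithms, and the graph enters only through an additive lower-order term. The fraction may be one, in which case no uncertainty is communicated. No forced exploration or knowledge of the graph is needed, the agents may use different kernels, and the bound on the network's regret extends to time-varying graphs. A staged variant, also sharing only means, attains the centralized minimax rate for Matérn kernels up to logarithms.

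## I. Introduction

In distributed black-box optimization, $N$ agents maximize $F=\frac1N\sum_i f_i$, where $f_i$ is unknown and only agent $i$ can evaluate it. Exploration is harder here than in a single-agent bandit. When an agent samples a point, it learns about one of the $N$ summands. The uncertainty about $F$ at that point disappears only if all the other agents investigate it too.

Rai and Mou [1] posed this problem for RKHS functions on an arbitrary connected graph. In their algorithm, MA-IGP-UCB, the agents track the network averages of the local posterior means $\mu_{i,t}$ and standard deviations $\sigma_{i,t}$. Each agent then maximizes its estimate of the averaged upper confidence bound. The analysis rests on the *cross-uncertainty*

$$\sum_{t=1}^T\sigma_{j,t-1}(x_{i,t}),\tag{1}$$

which is the uncertainty of agent $j$ at the points played by agent $i$. Lemma 2 of [1] bounds (1) by the information gain. That argument is valid only for $i=j$, because the samples of agent $i$ do not change the posterior of agent $j$.

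What, then, makes an agent learn about the points that the others play, and does agreement on the uncertainty help? We show that it can work against this goal. An agent that sees only the averaged uncertainty cannot tell when the missing information is its own. If it keeps its own uncertainty in its index, then (1) is controlled automatically.

### A. Related work

*a) Heterogeneous bandits on graphs:* The closest algorithm to ours is Gossip_UCB [3], for finitely many independent arms; see also [4]. It combines a running consensus on means with a local bonus. It also exchanges sample counts and forces an agent to pull any arm on which it lags, a step that [3] describes as essential. Our result shows that no such step is needed, even on a continuum, where counts have no meaning. Other methods coordinate by round-robin elimination [5] or by randomized play in blocks [6].

*b) Continuous action sets:* Decomposed GP-UCB [7] observes all summands at one common action. The heterogeneous methods of [8], [9] use a server and prescribed exploration phases. The order-optimal method of [10] uses a server and identical functions. For running consensus with heterogeneous RKHS functions, the only earlier regret bounds we know of are those stated in [1].

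*c) Techniques:* Inequality (7) below is the classical monotonicity argument for quasi-linear choice [11]. Our extension borrows delayed mixing from [1], [12] and restarted posteriors from [13]. Its error recursion resembles the analysis of inverse gap weighting [14].

### B. Contributions

- We analyze the rule in which a fraction $\alpha>0$ of the bonus is the agent's own uncertainty. Each agent's regret is $\mathcal O^*(\sqrt T(B\sqrt{\gamma_T}+\gamma_T))$ plus an additive network term (Theorem 1). The bound stated in [1] multiplies this leading term by $N^2/(1-|\lambda_2|)$.
- We extend the bound to time-varying graphs (Corollary 1), a case left open in [1].
- We show that $\alpha=0$, which is MA-IGP-UCB, fails. Its regret can be linear (Theorem 2). On a two-armed Bernoulli instance, its regret exceeds $T^{2/3}$ infinitely often under every tie-breaking rule (Theorem 3). On that instance every $\alpha>0$ gives $\mathcal O(\ln^2T)$.
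- We show that sharing means also suffices for the centralized rate (Theorem 4).

Sections II and III give the model and background. Section IV presents the algorithm and Section V its regret bounds. Section VI contains the extension, and Section VII concludes. All proofs are in the Appendix.

*Notations:* $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^\top/N$. Inequalities between vectors, and the absolute value $|M|$ of a matrix, are entrywise. $\|M\|_\infty$ and $\|M\|_1$ are the largest absolute row sum and column sum. $\mathcal O^*$ hides logarithmic factors.

## II. Problem Formulation

There are $N\ge2$ agents and a compact action set $\mathcal D$, possibly finite. In round $t$, agent $i$ plays $x_{i,t}\in\mathcal D$ and observes $y_{i,t}=f_i(x_{i,t})+\epsilon_{i,t}$. Let $x^*$ maximize $F$, and let $\Delta(x)=F(x^*)-F(x)$. The individual regret and the network regret of [1] are

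$$R_i(T)=\sum_{t=1}^T\Delta(x_{i,t}),\qquad R(T)=\frac1N\sum_{i=1}^NR_i(T).$$

**Assumption 1.** Given agent $i$'s earlier actions and noises and $x_{i,t}$, the noise $\epsilon_{i,t}$ is $\eta$-sub-Gaussian, where $\eta\ge0$ is known.

**Assumption 2.** Agent $i$ has a continuous kernel $k_i$ with $k_i(x,x)\le1$, and $\|f_i\|_{k_i}\le B$ for a known $B>0$.

In [1] all the kernels coincide. Our counterexamples have this property, and our upper bounds do not need it.

Neighbors average their messages once per round. They use a doubly stochastic matrix $P$ that is supported on the graph and satisfies $P^h\to J$. Metropolis weights on a connected graph are an example, and they give $P=J$ on the complete graph. We measure the network by

$$\tau=\sum_{h\ge0}\|P^h-J\|_\infty\ \ge 1 .$$

Suppose $P$ is symmetric, with second largest eigenvalue modulus $|\lambda_2|$. Then the summands are at most $\min\{2,\sqrt N|\lambda_2|^h\}$, and so $\tau\le(3+\ln N)/(1-|\lambda_2|)$.

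## III. Preliminaries: Posteriors, Information Gain and Running Consensus

Fix $\lambda>0$. Agent $i$ starts from $\mu_{i,0}=0$ and $k_{i,0}=k_i$, and we write $\sigma_{i,t}^2(x)=k_{i,t}(x,x)$. With $u_{i,t}=\sigma_{i,t-1}(x_{i,t})$, its Gaussian process posterior evolves as

$$\begin{aligned}\mu_{i,t}(x)&=\mu_{i,t-1}(x)+\frac{k_{i,t-1}(x,x_{i,t})}{\lambda+u_{i,t}^2}\big(y_{i,t}-\mu_{i,t-1}(x_{i,t})\big),\\ k_{i,t}(x,x')&=k_{i,t-1}(x,x')-\frac{k_{i,t-1}(x,x_{i,t})\,k_{i,t-1}(x',x_{i,t})}{\lambda+u_{i,t}^2}.\end{aligned}\tag{2}$$

Let $\gamma_t$ be the maximum of $\frac12\ln\det(I+K/\lambda)$ over all $i$ and all Gram matrices $K$ of $k_i$ at $t$ points. We use two known facts. First, by [15],

$$\sum_{t\le T}\ln(1+u_{i,t}^2/\lambda)\le2\gamma_T.\tag{3}$$

Second, by [16, Theorem 3.11] (see also [2]), for each $i$ the following holds with probability at least $1-\delta'$, simultaneously for all $t\ge0$ and all $x$:

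$$|\mu_{i,t}(x)-f_i(x)|\le\Big(B+\frac{\eta}{\sqrt\lambda}\sqrt{2\gamma_t+2\ln(1/\delta')}\Big)\sigma_{i,t}(x).\tag{4}$$

Write $m_t=\frac1N\sum_i\mu_{i,t}$ and $s_t=\frac1N\sum_i\sigma_{i,t}$. The running consensus of [1] tracks these averages. It starts from $\bar\mu_{i,0}=0$ and $\bar\sigma_{i,0}=\sigma_{i,0}$, and sets

$$\bar\mu_{i,t}=\sum_jP_{ij}\bar\mu_{j,t-1}+\mu_{i,t}-\mu_{i,t-1},\qquad \bar\sigma_{i,t}=\sum_jP_{ij}\bar\sigma_{j,t-1}+\sigma_{i,t}-\sigma_{i,t-1}.\tag{5}$$

The averages of $\bar\mu_{i,t}$ and $\bar\sigma_{i,t}$ over $i$ are exactly $m_t$ and $s_t$. MA-IGP-UCB with schedule $(\beta_t)$ plays a maximizer of $\bar\mu_{i,t-1}+\beta_t\bar\sigma_{i,t-1}$.

## IV. Algorithm

Own-Uncertainty IGP-UCB (OU-IGP-UCB) changes only the bonus.

**Algorithm 1: OU-IGP-UCB (for agent $i$).** The input is $\alpha\in(0,1]$ and a schedule $(\beta_t)$. For $t=1,2,\dots$:

1. Play any maximizer $x_{i,t}$ of
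$$\bar\mu_{i,t-1}(x)+2\beta_t\big[(1-\alpha)\,\bar\sigma_{i,t-1}(x)+\alpha\,\sigma_{i,t-1}(x)\big].\tag{6}$$
2. Observe $y_{i,t}$ and update the local posterior by (2).
3. Exchange estimates with the neighbors and apply (5).

The excluded value $\alpha=0$ is MA-IGP-UCB with schedule $2\beta_t$. We recommend $\alpha=1$. Then $\bar\sigma$ is never computed, and the communication of MA-IGP-UCB is halved.

To see why the change matters, suppose that consensus is exact. Then (6) is a function common to all agents plus $2\alpha\beta_t\sigma_{i,t-1}$. Agent $i$ weakly prefers $x_{i,t}$ to $x_{j,t}$, and agent $j$ has the opposite preference. Adding these two inequalities cancels the common function. Dividing by $2\alpha\beta_t$ leaves

$$\sigma_{i,t-1}(x_{j,t})+\sigma_{j,t-1}(x_{i,t})\le\sigma_{i,t-1}(x_{i,t})+\sigma_{j,t-1}(x_{j,t}).\tag{7}$$

Thus the cross-uncertainty is bounded by the agents' uncertainties at their own actions, to which (3) does apply. The actions need not be close to each other. The inequality is the same for every $\alpha>0$, and it is lost at $\alpha=0$.

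## V. Regret Bounds

The first theorem shows that this mechanism survives the errors of running consensus.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $\alpha\in(0,1]$. Run Algorithm 1 with*

$$\beta_t=B+\frac{\eta}{\sqrt\lambda}\sqrt{2\gamma_t+2\ln(8Nt^2/\delta)},$$

*and put $\Xi_T=10(1+2\gamma_T)\tau^2/\alpha^2$. With probability at least $1-\delta$, for all $T$, $i$ and $j$,*

$$R_i(T)\le11\beta_T\big(\sqrt{4T\lambda\gamma_T}+\Xi_T\big),\tag{8}$$

$$\sum_{t\le T}\sigma_{j,t-1}(x_{i,t})\le4\big(\sqrt{4T\lambda\gamma_T}+\Xi_T\big).\tag{9}$$

*If every suboptimal action has $\Delta(x)\ge\Delta_{\min}>0$, then on the same event*

$$R_i(T)\le484\lambda\beta_T^2\gamma_T/\Delta_{\min}+22\beta_T\Xi_T.\tag{10}$$

**Remark 1.** The leading term of (8) has the form of the single-agent IGP-UCB bound [2]. It depends on neither the graph nor $\alpha$, and it depends on $N$ only through the logarithm in $\beta_T$. For the squared exponential kernel, the network term $\beta_T\Xi_T$ is polylogarithmic in $T$.

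A uniform bound on the consensus error would multiply $\sqrt T$ by a mixing time. The proof avoids this by splitting the error at a point $x$ into two parts. One part is a small multiple of the agents' uncertainties *at that point*, which the bonus absorbs. The other part sums to $\mathcal O(\Xi_T)$ over time.

**Corollary 1 (Time-varying graphs).** *Suppose round $t$ uses a doubly stochastic matrix $P_t$ in (5). Let $q_h$ be the supremum over $n\ge h$ of the larger of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ of $P_n\cdots P_{n-h+1}-J$. If $\tau:=\sum_{h\ge0}q_h$ is finite, then with probability at least $1-\delta$, the bound (8) holds for $R(T)$ for all $T$.*

For example, $\tau$ is finite under the following standard conditions [17]. The union of the graphs over each window of a fixed length is strongly connected, and the diagonal and nonzero weights are bounded away from zero.

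We now show that the condition $\alpha>0$ cannot be dropped.

**Theorem 2.** *Let $N=3$, $P=J$, $\lambda,B>0$ and $\rho\in(0,1)$. Consider either of the following settings.*

*(a) $\mathcal D=\{z_1,z_2,z_3\}$, with $k=1$ on the diagonal and $k=\rho$ off it. This covers the squared exponential and Matérn kernels on three equidistant points.*

*(b) $\mathcal D$ is the probability simplex in $\mathbb R^3$, and $k(x,x')=\min\{1,\lambda/2\}\,\big(\rho+(1-\rho)x^\top x'\big)$.*

*There are functions $f_1,f_2,f_3$ of norm at most $B$ and a constant $c_0>0$ with the following property. Run MA-IGP-UCB with any positive schedule, noise-free observations, and independent uniform tie-breaking. With probability at least $1/216$,*

$$R(T)=c_0T\quad\text{for all }T.$$

**Remark 2.** In (b) the domain is compact and convex, and $\gamma_T=\mathcal O(\ln T)$. Hence Theorem 1 and Corollary 1 of [1] are false as stated, and so is Lemma 2 of [1]. The proof applies to any acquisition function of $(\bar\mu,\bar\sigma)$ that strictly increases in $\bar\sigma$ when $\bar\mu=0$. No ties occur after round 2. For any fixed horizon and $\beta_t\ge B$, the failure persists with probability at least $1/300$ under i.i.d. Gaussian noise of small enough variance.

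In this example the averaged uncertainty is the same at the three points. The update (5) makes each agent prefer the point least affected by its latest sample. That is a point it already knows well, so each agent neglects one point forever.

Theorem 2 uses symmetry, and it needs the agents to resolve the first ties differently. The next example needs neither.

**Theorem 3.** *Let $N=3$, $P=J$, $\mathcal D=\{a,b\}$ and $k(x,x')=\mathbb 1\{x=x'\}$. Let the rewards be Bernoulli with means*

$$f_1(a)=f_2(a)=f_3(a)=0,\qquad f_1(b)=\tfrac12,\qquad f_2(b)=f_3(b)=1.$$

*Run MA-IGP-UCB with any $\lambda>0$, any tie-breaking rule, and any schedule with $\beta_t\to\infty$ and $\beta_{t+1}-\beta_t=o(1/t)$. Then, almost surely,*

$$\limsup_{T\to\infty}R(T)/T^{2/3}=\infty.$$

**Remark 3.** Here $\gamma_t\to\infty$ and $\gamma_{t+1}-\gamma_t=\mathcal O(1/t)$. So the theorem covers the schedule $B+\eta\sqrt{2(\gamma_{t-1}+1+\ln(N/\delta))}$ of [1], and it also covers ours at $\alpha=0$. Every agent has the same best arm, so independent IGP-UCB learners would have polylogarithmic regret. By (10), every $\alpha>0$ gives $\mathcal O(\ln^2T)$.

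## VI. Extension

Theorem 1 inherits the extra factor $\sqrt{\gamma_T}$ of IGP-UCB, and it does not gain from averaging the noise of $N$ agents. Both losses can be removed without communicating uncertainty.

Let $\mathcal D$ be finite, let $P$ be symmetric, and let $\eta>0$. Stage $\ell=1,2,\dots$ lasts $n_\ell=2^\ell$ rounds. Set

$$\lambda=\eta^2/N,\qquad L_\ell=\ln\frac{4\ell^2(N+1)|\mathcal D|}{\delta},\qquad \hat\beta_\ell=B+\sqrt{2L_\ell}.$$

**Algorithm 2: Delayed OU-IGP-UCB (for agent $i$).** Set $\hat\mu_{i,1}=\hat\mu_{i,2}=0$. In stage $\ell$:

1. Reset the local posterior to the prior.
2. In each round, play a maximizer of $\hat\mu_{i,\ell}+16\hat\beta_\ell\,\sigma_{i,t-1}$, breaking ties in a fixed order, and apply (2). Call the posterior at the end of the stage $(\mu_i^{(\ell)},\sigma_i^{(\ell)})$.
3. If $\ell\ge2$, also perform one averaging step with $P$ per round, starting from $\mu_i^{(\ell-1)}$. At the end of the stage, clip the result to $[-B,B]$ and call it $\hat\mu_{i,\ell+1}$.

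**Theorem 4.** *Let Assumption 2 hold, and let the $\epsilon_{i,t}$ be independent and $\eta$-sub-Gaussian. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $i$ and $T$,*

$$R_i(T)\le C\hat\beta_{\ell(T)}\Big(\eta\sqrt{\frac{T\gamma_T}N}+\gamma_T\ln(2T)+\frac{1+\ln N}{1-|\lambda_2|}\Big).$$

*Here $\ell(T)\le\log_2(T+1)$ is the stage containing round $T$, and $\gamma_T$ is computed with $\lambda=\eta^2/N$.*

**Remark 4.** Repeating each point $N$ times shows that this $\gamma_T$ is at most the information gain of $NT$ samples with regularizer $\eta^2$. For the Matérn-$\nu$ kernel on $[0,1]^d$, the latter is $\mathcal O^*((NT)^{d/(2\nu+d)})$ [18]. Restricting play to a polynomially fine grid adds $\mathcal O(1)$ regret. For large $T$ the bound is therefore $\mathcal O^*(N^{-1}(NT)^{(\nu+d)/(2\nu+d)})$.

This rate is optimal up to logarithms. When all the $f_i$ are equal, one learner with $NT$ queries can simulate the network, so the lower bound $\Omega((NT)^{(\nu+d)/(2\nu+d)})$ of [19] applies to $NR(T)$.

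## VII. Discussion and Conclusion

The two parts of a confidence bound play different roles in a heterogeneous network. The means must be combined, because they locate the optimum. The uncertainties tell each agent what it still has to learn, and averaging them discards that information. Any fixed private share of the bonus restores it, and a fully private bonus also halves the communication.

**Future work.** Our counterexamples use noise that is zero, small, or absent for some agents and arms. We do not know whether MA-IGP-UCB fails asymptotically on a fixed instance with i.i.d. Gaussian noise. The analysis of its delayed variant in [1] uses the same invalid lemma, but we make no claim about that variant's regret. It also remains open whether $\tau^2$ can be replaced by $\tau$ in Theorem 1, and whether the rate of Theorem 4 is attainable without stages.

## Appendix

Put $v_{i,t}=u_{i,t}/\sqrt{\lambda+u_{i,t}^2}\in[0,1)$ for $t\ge1$. In Lemmas 1–3, $\beta_t$ is the nondecreasing schedule of Theorem 1.

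**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $i$, all $t\ge1$ and all $x$:*

*(a) $|\mu_{i,t-1}(x)-f_i(x)|\le\beta_t\sigma_{i,t-1}(x)$;*

*(b) $|\mu_{i,t}(x)-\mu_{i,t-1}(x)|\le2\beta_tv_{i,t}\sigma_{i,t-1}(x)$.*

*Moreover, for every sequence of actions and every $S\subseteq\{1,\dots,T\}$:*

*(c) $0\le\sigma_{i,t-1}(x)-\sigma_{i,t}(x)\le v_{i,t}^2$;*

*(d) $\sum_{t=1}^Tv_{i,t}^2\le2\gamma_T$ and $\sum_{t\in S}u_{i,t}\le\sqrt{4|S|\lambda\gamma_T}+4\gamma_T$.*

**Proof of Lemma 1.** Let $\mathcal E$ be the event that (4) holds for every agent with $\delta'=\delta/(2N)$, and that $|\epsilon_{i,t}|\le\eta\sqrt{2\ln(8Nt^2/\delta)}$ for all $i$ and $t$. It fails with probability at most $\delta/2+\sum_t\delta/(4t^2)<\delta$. Part (a) is immediate.

Write $u,v$ for $u_{i,t},v_{i,t}$. On $\mathcal E$,

$$|y_{i,t}-\mu_{i,t-1}(x_{i,t})|\le\beta_t(\sqrt\lambda+u)\le2\beta_t\sqrt{\lambda+u^2}.$$

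By Cauchy–Schwarz, $|k_{i,t-1}(x,x_{i,t})|\le u\,\sigma_{i,t-1}(x)$. Substituting in (2) gives (b). It also gives $(1-v^2)\sigma_{i,t-1}^2\le\sigma_{i,t}^2\le\sigma_{i,t-1}^2\le1$, which implies (c).

The first part of (d) follows from (3) and $v^2\le\ln(1+u^2/\lambda)$. If $u^2\le\lambda$, then $u\le\sqrt{2\lambda}\,v$. Otherwise $u\le1\le2v^2$. Summing over $S$ and applying Cauchy–Schwarz gives the second part. ∎

For the next two lemmas, fix a round $t$ and put $n=t-1$. Let $\sigma(x)$ be the vector with entries $\sigma_j(x)=\sigma_{j,n}(x)$. Write the index (6) as

$$H(x)+2\alpha\beta_t\big(\sigma_i(x)+e_i(x)\big),$$

where

$$H=m_n+2(1-\alpha)\beta_ts_n,\qquad \alpha e_i=\frac{\bar\mu_{i,n}-m_n}{2\beta_t}+(1-\alpha)(\bar\sigma_{i,n}-s_n).$$

Let $Q_h=P^h-J$ and $W=\tau^{-1}\sum_{h\ge0}|Q_h|$. The matrix $W$ is nonnegative, and its row sums are at most one.

**Lemma 2.** *On $\mathcal E$ there are numbers $\psi_{i,t}\ge0$ such that, in every round $t$ and for all $x$,*

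$$|e_i(x)|\le\tfrac18\big(W\sigma(x)\big)_i+\psi_{i,t},\qquad\text{and}\qquad\sum_{t\le T}\psi_{i,t}\le4(1+2\gamma_T)\frac{\tau^2}{\alpha^2}.$$

**Proof of Lemma 2.** Unrolling (5) gives

$$\bar\mu_{i,n}-m_n=\sum_{r=1}^n\sum_j(Q_{n-r})_{ij}(\mu_{j,r}-\mu_{j,r-1}).$$

The same formula holds for $\bar\sigma_{i,n}-s_n$, with the extra term $\sum_j(Q_n)_{ij}\sigma_{j,0}$. By Lemma 1(b) and (c),

$$\alpha|e_i(x)|\le\sum_{r=0}^n\sum_j|Q_{n-r}|_{ij}\,\zeta_{j,r},$$

where $\zeta_{j,0}=1$ and $\zeta_{j,r}=v_{j,r}\sigma_{j,r-1}(x)+v_{j,r}^2$ for $r\ge1$.

By Lemma 1(c), $\sigma_{j,r-1}(x)\le\sigma_j(x)+\sum_{l=r}^nv_{j,l}^2$. Since $\sigma_j\le1$, the inequality of arithmetic and geometric means gives

$$v_{j,r}\sigma_j(x)\le\frac{\alpha}{8\tau}\sigma_j(x)+\frac{2\tau}\alpha v_{j,r}^2.$$

Set $v_{j,0}=1$. Using $v_{j,r}\le1$, we obtain for $0\le r\le n$

$$\zeta_{j,r}\le\frac{\alpha}{8\tau}\sigma_j(x)+\Big(1+\frac{2\tau}\alpha\Big)v_{j,r}^2+\sum_{l=r}^nv_{j,l}^2 .$$

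This proves the pointwise bound, with

$$\psi_{i,t}=\frac1\alpha\sum_{h=0}^n\sum_j|Q_h|_{ij}\Big[\Big(1+\frac{2\tau}\alpha\Big)v_{j,n-h}^2+\sum_{l=n-h}^nv_{j,l}^2\Big].$$

Fix $h$ and $j$. By Lemma 1(d), the bracket summed over $h\le n<T$ is at most $(1+2\gamma_T)\big[(1+2\tau/\alpha)+(h+1)\big]$. Since $Q_hQ_{h'}=Q_{h+h'}$, we have

$$\sum_{h\ge0}(h+1)\|Q_h\|_\infty\le\sum_{h,h'\ge0}\|Q_h\|_\infty\|Q_{h'}\|_\infty=\tau^2.$$

Hence $\sum_{t\le T}\psi_{i,t}\le\alpha^{-1}(1+2\gamma_T)(\tau+2\tau^2/\alpha+\tau^2)$. The claim follows because $\tau\ge1\ge\alpha$. ∎

The next lemma is the robust form of (7).

**Lemma 3.** *On $\mathcal E$, each round $t$ has a vector $p=(p_{i,t})_i\ge0$ with the following properties. Let $u=(u_{i,t})_i$, $\psi=(\psi_{i,t})_i$ and $\bar p=\frac1N\sum_ip_i$. Then for all $i$ and $j$,*

$$p\le u+2\psi+\tfrac17p+\tfrac14Wp,\tag{11}$$

$$\sigma_j(x_{i,t})\le\tfrac87p_i+p_j,\tag{12}$$

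$$\Delta(x_{i,t})\le\beta_t\big(\tfrac{24}7p_i+3\bar p\big).\tag{13}$$

**Proof of Lemma 3.** Write $x_i=x_{i,t}$ and $g=(\max H-H)/(2\alpha\beta_t)\ge0$. Then $x_i$ maximizes $-g+\sigma_i+e_i$. Define

$$w_i=u_i+2\psi_i+\tfrac18\big(W\sigma(x_i)\big)_i.$$

Comparing $x_i$ with an arbitrary point $x$ and using Lemma 2 at both points, we get

$$g(x_i)+\sigma_i(x)\le g(x)+w_i+\tfrac18\big(W\sigma(x)\big)_i.\tag{14}$$

In particular, $(I-\frac18W)\sigma(x)\le g(x)\mathbf 1+w$. By its Neumann series, $(I-\frac18W)^{-1}$ is nonnegative with row sums at most $\frac87$. Define $p=(I-\frac18W)^{-1}w$. Then

$$\sigma_j(x)\le\tfrac87g(x)+p_j\qquad\text{for all }j\text{ and }x.\tag{15}$$

Now apply (14) at a maximizer of $H$. There $g=0$, and $\sigma\le p$ by (15). This gives

$$g(x_i)\le w_i+\tfrac18(Wp)_i=p_i.$$

Together with (15), this proves (12). By (12), $(W\sigma(x_i))_i\le\frac87p_i+(Wp)_i$. Substituting into $p=w+\frac18Wp$ proves (11).

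By Lemma 1(a), $|F-m_n|\le\beta_ts_n$. Equivalently,

$$H-(3-2\alpha)\beta_ts_n\le F\le H+(2\alpha-1)\beta_ts_n.$$

By (15), $s_n\le\frac87g+\bar p$. Since $2\alpha-1\le\alpha$,

$$F(x^*)\le\max H-2\alpha\beta_tg(x^*)+\alpha\beta_t\big(\tfrac87g(x^*)+\bar p\big)\le\max H+\alpha\beta_t\bar p.$$

Since $g(x_i)\le p_i$,

$$F(x_i)\ge\max H-2\alpha\beta_tp_i-(3-2\alpha)\beta_t\big(\tfrac87p_i+\bar p\big).$$

Subtracting the last two bounds proves (13). ∎

**Proof of Theorem 1 (OU-IGP-UCB).** Work on $\mathcal E$. For $S\subseteq\{1,\dots,T\}$, let $\Pi(S)=\max_j\sum_{t\in S}p_{j,t}$. Sum (11) over $S$, and apply Lemma 1(d) and Lemma 2:

$$\Pi(S)\le\sqrt{4|S|\lambda\gamma_T}+4\gamma_T+8(1+2\gamma_T)\frac{\tau^2}{\alpha^2}+\frac{11}{28}\Pi(S).$$

Therefore $\Pi(S)\le\frac{28}{17}\big(\sqrt{4|S|\lambda\gamma_T}+\Xi_T\big)$. By (13), and because $\frac{45}7\cdot\frac{28}{17}<11$,

$$\sum_{t\in S}\Delta(x_{i,t})\le11\beta_T\big(\sqrt{4|S|\lambda\gamma_T}+\Xi_T\big).\tag{16}$$

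Taking $S=\{1,\dots,T\}$ gives (8). In the same way, (12) and $\frac{15}7\cdot\frac{28}{17}<4$ give (9).

For (10), let $S$ be the set of rounds in which agent $i$ plays a suboptimal action. Then $|S|\le R_i(T)/\Delta_{\min}$, and (16) gives

$$R_i(T)\le\sqrt{AR_i(T)}+11\beta_T\Xi_T,\qquad A=484\lambda\beta_T^2\gamma_T/\Delta_{\min}.$$

The bound $\sqrt{AR_i(T)}\le(A+R_i(T))/2$ completes the proof. ∎

**Proof of Corollary 1.** In round $t=n+1$, replace $Q_h$ by $P_n\cdots P_{n-h+1}-J$ and $W$ by $W_t=\tau^{-1}\sum_{h\le n}|Q_h|$. Both the row sums and the column sums of $W_t$ are at most one. The pointwise bound of Lemma 2 and all of Lemma 3 are unchanged.

In the formula for $\psi_{i,t}$, sum over $i$ first and use $\sum_i|Q_h|_{ij}\le q_h$. Since $q_{h+h'}\le q_hq_{h'}$, the same calculation bounds $\frac1N\sum_i\sum_{t\le T}\psi_{i,t}$ by $4(1+2\gamma_T)\tau^2/\alpha^2$.

Averaging (11) over $i$ gives $\bar p\le\frac{28}{17}\cdot\frac1N\sum_i(u_i+2\psi_i)$. Now average (13) over $i$, sum over $t$, and apply Lemma 1(d). ∎

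**Proof of Theorem 2.** In case (b), let $z_1,z_2,z_3$ be the vertices of the simplex. In both cases their Gram matrix is

$$K=k_0\big((1-\rho)I+\rho\mathbf 1\mathbf 1^\top\big)\succ0$$

for some $k_0>0$. So there is a function $f_1$ of norm $B$ that vanishes at $z_1,z_2$ and is positive at $z_3$. Let $f_2=f_3=0$. The point $z_3$ maximizes $F$; in case (b) this holds because $F$ is linear.

Consider the trajectory on which agent $i$ plays $z_i,z_{i+1},z_i,z_{i+1},\dots$, with indices modulo 3. All its observations are zero, so $\bar\mu_{i,t}\equiv0$, and the algorithm simply maximizes $\bar\sigma_{i,t}$. In every round exactly one agent plays $z_3$. Hence $R(T)=c_0T$ with $c_0=\frac29f_1(z_3)$. We show that the algorithm follows this trajectory if it does so in the first two rounds.

*Step 1: comparing the three points.* Suppose the trajectory has been followed through round $t\ge1$. Since $P=J$,

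$$\bar\sigma_{i,t}=s_{t-1}-(\sigma_{i,t-1}-\sigma_{i,t}).\tag{17}$$

By cyclic symmetry, $s_{t-1}$ takes the same value at $z_1,z_2,z_3$. Among these points, agent $i$ therefore prefers the one with the smallest decrement $\mathrm{dec}(z)=\sigma_{i,t-1}(z)-\sigma_{i,t}(z)$.

Let $a$ be the point that agent $i$ played in round $t$. Let $b$ be the other point of its pair, and let $c$ be the third point. Its sample counts after round $t-1$ satisfy $n_a\le n_b$ and $n_c=0$. If $t\ge2$, then $n_b\ge1$.

Let $C$ be its posterior covariance matrix at the three points after round $t-1$. Then

$$C^{-1}=K^{-1}+\operatorname{diag}(n_z/\lambda)=\operatorname{diag}(1/\theta_z)-\omega\mathbf 1\mathbf 1^\top,$$

where

$$\frac1{\theta_z}=\frac1{k_0(1-\rho)}+\frac{n_z}\lambda,\qquad \omega=\frac{\rho}{k_0(1-\rho)(1+2\rho)}.$$

We have $\omega\sum_z\theta_z\le3\rho/(1+2\rho)<1$. So the Sherman–Morrison formula gives $C=\operatorname{diag}(\theta)+\kappa\,\theta\theta^\top$ for some $\kappa>0$.

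Let $\mathrm{cor}(z)$ be the posterior correlation between $z$ and $a$. Then $\mathrm{cor}(a)=1$, and

$$\sigma_{i,t-1}^2(z)=\theta_z(1+\kappa\theta_z),\qquad \mathrm{cor}(z)^2=\frac{\kappa\theta_a}{1+\kappa\theta_a}\cdot\frac{\kappa\theta_z}{1+\kappa\theta_z}\in(0,1)\quad\text{for }z\ne a.$$

Both expressions strictly increase with $\theta_z$. By (2),

$$\mathrm{dec}(z)=\sigma_{i,t-1}(z)\Big(1-\sqrt{1-v_{i,t}^2\,\mathrm{cor}(z)^2}\Big).$$

Since $\theta_b\le\theta_a$ and $\mathrm{cor}(b)<1$, we have $\mathrm{dec}(b)<\mathrm{dec}(a)$. If $t\ge2$, then $\theta_b<\theta_c$, so also $\mathrm{dec}(b)<\mathrm{dec}(c)$. Thus $b$ is strictly preferred in round $t+1$, as the trajectory requires. If $t=1$, then $b$ and $c$ tie.

*Step 2: in case (b), only vertices are played.* Here $k(x,x')=x^\top Kx'$. Hence $\sigma_{i,t}(x)=\|x\|_{C_{i,t}}$, where $C_{i,t}\succ0$ is the posterior covariance at the vertices and $\|x\|_C^2=x^\top Cx$.

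The second derivative of $\|\cdot\|_C$ at $x$ in a direction $\xi$ equals

$$\frac{\min_{r\in\mathbb R}\|\xi-rx\|_C^2}{\|x\|_C}.$$

It is positive for every nonzero direction along the simplex. Since $k_0\le\lambda/2$, we have $v_{i,t}^2\le\frac13$, and so $\frac23C_{i,t-1}\preceq C_{i,t}\preceq C_{i,t-1}$. The formula above then shows that $\sigma_{i,t}-\frac23\sigma_{i,t-1}$ is convex. By (17),

$$\bar\sigma_{i,t}=\Big(\sigma_{i,t}-\frac23\sigma_{i,t-1}\Big)+\frac13\sum_{j\ne i}\sigma_{j,t-1}$$

is strictly convex on the simplex. So is $\bar\sigma_{i,0}$. All maximizers are therefore vertices.

*Step 3: the initial ties.* Each agent has three maximizers in round 1 and two in round 2. The trajectory is thus followed with probability $6^{-3}=1/216$.

For the claim on noise in Remark 2, note that along the trajectory $\bar\sigma$ does not depend on the noise. The function $\bar\mu$ is linear in the noise, and in case (b) it is also linear in $x$, so Step 2 still applies. By symmetry it preserves the ties of round 2. Up to a fixed horizon there are finitely many other comparisons, all strict. They are preserved with probability tending to one as the variance tends to zero. ∎

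**Proof of Theorem 3.** Almost surely, if agent 1 plays $b$ infinitely often, then its average reward there tends to $\frac12$. Fix such a sample path, and suppose that $R(T)=\mathcal O(T^{2/3})$ on it. By round $t$, each agent has then played $a$ only $\mathcal O(t^{2/3})$ times, and has played $b$ in $(1-o(1))t$ rounds. Note also that $\beta_t=o(\ln t)$.

Write $[\phi]=\phi(a)-\phi(b)$, and define

$$Z_t=[m_t+\beta_ts_t],\qquad V_{i,t}=[\bar\mu_{i,t}+\beta_{t+1}\bar\sigma_{i,t}],$$

$$D_{i,t}=[\mu_{i,t}-\mu_{i,t-1}+\beta_t(\sigma_{i,t}-\sigma_{i,t-1})].$$

In round $t+1$, agent $i$ plays $a$ if $V_{i,t}>0$ and plays $b$ if $V_{i,t}<0$. From $P=J$ and the condition on the schedule,

$$Z_t=Z_{t-1}+\frac13\sum_iD_{i,t}+o(1/t),\qquad V_{i,t}=Z_{t-1}+D_{i,t}+o(1/t).\tag{18}$$

After $n$ pulls of an arm, $\sigma=\sqrt{\lambda/(n+\lambda)}$, and $\mu$ is the total reward divided by $n+\lambda$. This gives three cases, with errors uniform as $t\to\infty$.

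- If agent $i$ plays $a$ for the $n$th time in round $t$, then $D_{i,t}\le-\frac12\beta_t\sqrt\lambda\,(n+\lambda)^{-3/2}$. Since $n=\mathcal O(t^{2/3})$ and $\beta_t\to\infty$, we get $tD_{i,t}\to-\infty$ along such rounds.
- If agent 2 or 3 plays $b$, then $D_{i,t}=o(1/t)$.
- If agent 1 plays $b$, then $D_{1,t}=(\frac12-y_{1,t}+o(1))/t$.

Call round $t$ a *miss* if agent 1 plays $b$ and receives 0. Call it *low* if $Z_t\le-1/(4t)$.

There are infinitely many low rounds. Otherwise, by (18), every late miss would have $V_{1,t}\ge(\frac14-o(1))/t>0$ and would be followed by a pull of $a$. Misses have density $\frac12$, so the regret would be linear.

Now let $t$ be large, with $t-1$ low and $t$ not low. Then $Z_t>Z_{t-1}$. By the three cases, nobody played $a$ in round $t$, and that round was a miss. Hence (18) gives

$$Z_t=Z_{t-1}+\frac{1/6+o(1)}t\le-\frac{1/12-o(1)}t,\qquad V_{1,t}=Z_t+\frac{1/3+o(1)}t>0.$$

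So agent 1 plays $a$ in round $t+1$. By the first case, that round is low again.

By induction, $Z_t\le-1/(13t)$ for all large $t$. For $i=2,3$ we always have $D_{i,t}\le o(1/t)$, so (18) gives $V_{i,t}<0$ for all large $t$. These two agents therefore play $a$ only finitely often.

It follows that $s_t(a)$ is bounded away from zero, so $\beta_ts_t(a)\to\infty$. Meanwhile $m_t$ is bounded and $\beta_ts_t(b)\to0$. Hence $Z_t\to\infty$, which contradicts $Z_t<0$. ∎

**Proof of Theorem 4 (Delayed OU-IGP-UCB).** Standard deviations do not depend on the rewards. So the actions of stage $\ell$ are determined by the earlier stages.

Write $\mu_i^{(\ell)}(x)=\sum_t\omega_{i,t}(x)y_{i,t}$, where the sum runs over the rounds of the stage. The posterior formulas give the standard identity [20]

$$\sigma_i^{(\ell)}(x)^2=\Big\|k_i(\cdot,x)-\sum_t\omega_{i,t}(x)k_i(\cdot,x_{i,t})\Big\|_{k_i}^2+\lambda\sum_t\omega_{i,t}(x)^2 .$$

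Condition on the earlier stages. The bias of $\mu_i^{(\ell)}(x)$ is then at most $B\sigma_i^{(\ell)}(x)$. Its noise part is sub-Gaussian with variance proxy $N\sigma_i^{(\ell)}(x)^2$, and these noise parts are independent across agents.

Let $m^{(\ell)}=\frac1N\sum_i\mu_i^{(\ell)}$. A union bound, with total failure probability $\sum_\ell2(N+1)|\mathcal D|e^{-L_\ell}<\delta$, gives for all $\ell$, $i$ and $x$

$$|m^{(\ell)}(x)-F(x)|\le\hat\beta_\ell\max_j\sigma_j^{(\ell)}(x),\qquad|\mu_i^{(\ell)}(x)|\le2\sqrt N\hat\beta_\ell.$$

These means are averaged for $2n_\ell$ steps and then clipped. Since $|F|\le B$ and $\|Q_h\|_\infty\le\sqrt N|\lambda_2|^h$,

$$|\hat\mu_{i,\ell+2}(x)-F(x)|\le\hat\beta_\ell\max_j\sigma_j^{(\ell)}(x)+\xi_\ell,\qquad \xi_\ell=2\hat\beta_\ell\min\{1,N|\lambda_2|^{2n_\ell}\}.\tag{19}$$

Define

$$E_\ell=\max_{i,x}\big(|\hat\mu_{i,\ell}(x)-F(x)|-\tfrac12\Delta(x)\big)\ge0,$$

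so that $E_1,E_2\le B$. In a round $t$ of stage $\ell$, comparing the index at $x_{i,t}$ with the index at any $x$ gives

$$\tfrac12\Delta(x_{i,t})+16\hat\beta_\ell\sigma_{i,t-1}(x)\le\tfrac32\Delta(x)+2E_\ell+16\hat\beta_\ell u_{i,t}.\tag{20}$$

By Lemma 1(d), the sum of $u_{i,t}$ over the rounds $t\le T$ of stage $\ell$ is at most $U_\ell=\sqrt{4n_\ell\lambda\gamma_T}+4\gamma_T$. Average (20) over a completed stage and use $\sigma_i^{(\ell)}\le\sigma_{i,t-1}$:

$$\hat\beta_\ell\sigma_i^{(\ell)}(x)\le\tfrac3{32}\Delta(x)+\tfrac18E_\ell+\hat\beta_\ell U_\ell/n_\ell .$$

Insert this into (19) and multiply by $n_{\ell+2}=4n_\ell$:

$$n_{\ell+2}E_{\ell+2}\le\tfrac12n_\ell E_\ell+4\hat\beta_\ell U_\ell+4n_\ell\xi_\ell.$$

Summing this recursion gives, with all sums over $\ell\le\ell(T)$,

$$\sum n_\ell E_\ell\le12B+8\sum\big(\hat\beta_\ell U_\ell+n_\ell\xi_\ell\big).$$

Taking $x=x^*$ in (20) gives $\Delta(x_{i,t})\le4E_\ell+32\hat\beta_\ell u_{i,t}$. Therefore

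$$R_i(T)\le48B+64\sum\hat\beta_\ell U_\ell+32\sum n_\ell\xi_\ell .$$

Since $n_{\ell(T)}\le T+1$, we have $\sum U_\ell=\mathcal O\big(\sqrt{T\lambda\gamma_T}+\gamma_T\ln(2T)\big)$. The intervals $(n_\ell,2n_\ell]$ are disjoint, so

$$\sum n_\ell\min\{1,N|\lambda_2|^{2n_\ell}\}\le\int_0^\infty\min\{1,Ne^{-(1-|\lambda_2|)h}\}\,dh=\frac{1+\ln N}{1-|\lambda_2|}.$$

Substituting $\lambda=\eta^2/N$ completes the proof. ∎
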